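# A sharp damping threshold for diagonalization-based PinT algorithms for higher-order evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonalization in time requires a time-independent spatial matrix, and other problems are usually treated by averaging the Jacobian. This paper determines how much damping is needed to overcome that restriction. We consider second- and third-order equations with a Lipschitz lower-order nonlinearity. The stiffness matrix $A(t)$ is symmetric positive definite and $\theta$-Hölder in time in the sense of forms. The damping is comparable to $A(0)^\alpha$, where $(1-\theta)/2<\alpha\le1$. Let $\|A(0)\|\le\omega^2$ and $\kappa=\max\{0,\frac1{1+\theta}-2\alpha\}$. We construct a multilevel diagonalization algorithm that solves the $n$-step BDF2 system to relative accuracy $\varepsilon$ in $O(\omega^\kappa\log(1/\varepsilon))$ rounds, each with $O(n\log^2(n/\varepsilon))$ independent spatial solves. For $2\alpha\le1/(1+\theta)$ and large $\omega$ and $n$, we prove a matching worst-case lower bound. It holds for every deterministic algorithm that accesses the matrices only through functions of their linear combinations. In this model, and for Lipschitz coefficients, a mesh-independent number of rounds is possible exactly when $\alpha\ge1/4$. Solves with the globally averaged matrix alone cannot achieve this for any $\alpha<1/2$.

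## 1. Introduction

Parallel-in-time (PinT) methods work best when the underlying equation is dissipative [7, 8]. Diagonalization, introduced by Maday and Rønquist [1], is an exception for linear problems with constant coefficients. If the time discretization matrix is $B=V\operatorname{diag}(\lambda_j)V^{-1}$, then the system $(B\otimes I_x+I_t\otimes A)\boldsymbol u=\boldsymbol b$ is solved by
$$
\boldsymbol g=(V^{-1}\otimes I_x)\boldsymbol b,\qquad(\lambda_jI_x+A)z_j=g_j\quad(1\le j\le n),\qquad\boldsymbol u=(V\otimes I_x)\boldsymbol z .
\tag{1.1}
$$
This takes one round of independent spatial solves, even for undamped waves. Liu, Wang, Wu and Zhou [2] found a discretization with $\mathrm{Cond}_2(V)=O(n^2)$. Zhong, Zhao and Shu [3] carried the approach over to damped second-order equations and to third-order equations.

For a nonlinear problem the Jacobian depends on time. Following Gander and Halpern [4], both [2] and [3] replace it by its time average. The usual convergence estimate for this replacement involves the Lipschitz constant of the discarded term [5, Eq. (23)]. That constant grows under mesh refinement when the principal part varies. Mesh-independent solvers are known for parabolic problems with time-dependent coefficients [6], and stability has recently been related to the conditioning of time-parallel ODE solvers [9]. These results leave open how much dissipation is really needed when the principal part of a wave equation varies in time.

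We answer this question for
$$
u''+Du'+A(t)u+f(t,u,u')=0,
\tag{1.2}
$$
$$
u'''+Du''+A(t)u'+A_1(t)u+f(t,u,u',u'')=0,
\tag{1.3}
$$
with $t\in(0,1]$ and $u(t)\in\mathbb R^m$. Linearizing the equations of [3] along a trajectory gives equations of this form.

All matrices are real symmetric, $A(0)$ is positive definite, and $\Omega=A(0)^{1/2}$. Put $K(t)=\Omega^{-1}A(t)\Omega^{-1}$ and $K_1(t)=\Omega^{-1}A_1(t)\Omega^{-1}$. We assume
$$
\begin{gathered}
I\le\Omega\le\omega I,\qquad C_0^{-1}\Omega^{2\alpha}\le D\le C_0\Omega^{2\alpha},\qquad C_0^{-1}I\le K(t)\le C_0I,\qquad\|K_1(t)\|\le C_0,\\
\|K(t)-K(s)\|+\|K_1(t)-K_1(s)\|\le C_0|t-s|^\theta,\qquad0<\theta\le1,\qquad1-\theta<2\alpha\le2 .
\end{gathered}
\tag{1.4}
$$
The function $f$ is $C_0$-Lipschitz in the energy variables $(\Omega u,u')$, respectively $(\Omega u,\Omega u',u'')$. No commutativity or spatial smoothness is assumed. For a discrete Laplacian, $\omega$ is proportional to the inverse mesh size. The restriction $2\alpha>1-\theta$ is natural, because for $2\alpha<1-\theta$ the underlying equation can be ill-posed in the energy space [11].

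Set
$$
\kappa=\max\Big\{0,\ \frac1{1+\theta}-2\alpha\Big\}.
$$
Relative accuracy is defined in (2.3), and rounds are defined in Section 4. Under the assumptions above, the contributions are the following.

(I) A multilevel diagonalization algorithm solves the BDF2 all-at-once system in $O(\omega^\kappa\log(1/\varepsilon))$ rounds, uniformly in $m$ and $n$. If $2\alpha>1/(1+\theta)$ and $n\ge C\log(1/\varepsilon)$, then $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds suffice (Theorem 4.1).

(II) Let $2\alpha\le1/(1+\theta)$. For small $\varepsilon$ and large $\omega$ and $n$, every deterministic algorithm in the round model needs at least $c\,\omega^\kappa\log(1/\varepsilon)$ rounds in the worst case (Theorem 5.1). For $\theta=1$ the threshold is therefore $\alpha=1/4$, and analyticity in time does not lower it.

(III) Let $\alpha<1/2$. In the same regime, a deterministic algorithm whose solves use only the globally averaged matrix needs at least $c\,\omega^{1-2\alpha}\log(1/\varepsilon)$ rounds in the worst case, however it is accelerated (Theorem 5.2).

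For $1/4\le\alpha<1/2$ the corresponding PDE semigroups are in general only of Gevrey class [10]. Hence (I) gives mesh independence outside the parabolic setting.

The threshold has a simple interpretation. A wave of frequency $\nu$ survives for a time $\nu^{-2\alpha}$. A frozen coefficient describes its phase for a time $\nu^{-1/(1+\theta)}$. The algorithm freezes the coefficient on a different time scale in each frequency band, and the number of rounds is governed by the largest ratio of these two times.

Several ideas are borrowed. Above the threshold the construction is a discrete analogue of a hypoelliptic parametrix [12]. The weighted circulant embedding is standard in ParaDiag [13]. Our inner iteration is of the extragradient type of Tseng [14] and Solodov and Svaiter [15], and condition (A3) below resembles the resolvent conditions of control theory [16]. The lower bounds use Nemirovsky's resisting oracle [17] and a lattice example suggested by Thouless pumping [18]. Parallel lower bounds for Hamiltonian simulation, in a different oracle model, appear in [19].

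Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 counts spatial solves. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The PinT algorithm for damped problems

We write $|\cdot|$ for the Euclidean norm and $\mathrm i=\sqrt{-1}$. The constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $C_0$, $\theta$ and the damping exponent.

### 2.1. First-order problems

Consider the real system
$$
(M(t)y)'+Ly+F(t,y)=0,\qquad y(0)=y_0 .
\tag{2.1}
$$
For some $\beta$ with $1-\theta<\beta\le1$, we assume the following.

* **(A1)** $M(t)$ is symmetric, $C_0^{-1}I\le M(t)\le C_0I$, and $\|M(t)-M(s)\|\le C_0|t-s|^\theta$. The map $F(t,\cdot)$ is $C_0$-Lipschitz.
* **(A2)** $\operatorname{Re}\langle Lz,z\rangle\ge0$ for all $z$, and $\|L\|\le C_0\omega$, where $\omega\ge1$.
* **(A3)** For all $t$, all complex $z$, and all $\lambda$ with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge1$,
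$$
|z|^2\le C_0\Big(|\lambda|^{-\beta}\operatorname{Re}\langle Lz,z\rangle+|\lambda|^{-2}\,|(\lambda M(t)+L)z|^2\Big).
$$

For (2.1) we put $\kappa=\max\{0,\frac1{1+\theta}-\beta\}$.

Let $\Delta t=1/n$ and $t_i=i\Delta t$. We use BDF2 at every step. Thus $B$ is lower triangular Toeplitz with first column $\Delta t^{-1}(\frac32,-2,\frac12,0,\dots,0)^\top$, and the all-at-once system is
$$
(B\otimes I_x)\mathbf M\boldsymbol y+(I_t\otimes L)\boldsymbol y+\mathbf F(\boldsymbol y)=\boldsymbol b,\qquad\mathbf M=\operatorname{blkdiag}(M(t_i)),\quad\mathbf F(\boldsymbol y)_i=F(t_i,y_i).
\tag{2.2}
$$
The simplest starting procedure gives $b_1=\frac3{2\Delta t}M(0)y_0$, $b_2=-\frac1{2\Delta t}M(0)y_0$, and $b_i=0$ otherwise. The upper bounds hold for every $\boldsymbol b$. For $n\ge C_0^2$ each time step is a strongly monotone equation, so (2.2) has a unique solution.

On every time grid we use the norm $\|\boldsymbol y\|^2=\Delta t\sum_i|y_i|^2$. An approximation $\hat{\boldsymbol y}$ has *relative accuracy* $\varepsilon$ if
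$$
\|\hat{\boldsymbol y}-\boldsymbol y\|\le\varepsilon\|\boldsymbol y\|_*,\qquad\|\boldsymbol y\|_*:=\|\boldsymbol y\|+|y_{n-1}|+|y_n| .
\tag{2.3}
$$
From now on we omit identity factors in Kronecker products.

**Circulant embedding.** Fix $\mu$ with $1\le\mu\le n/2$, and a power of two $N$ with $T_*=N\Delta t\ge4$. We work on the cyclic grid of $N$ points, where $M(t)$ is replaced by $M(\min\{t,1,T_*-t\})$. This extension still satisfies (A1).

Let $S$ be the cyclic shift, $(Sw)_i=w_{i-1}$. On any cyclic grid of spacing $\Delta t$, we identify a smooth $2\pi n$-periodic function $a(\xi)=\sum_pa_pe^{-\mathrm i\xi p\Delta t}$ with the circulant matrix $\sum_pa_pS^p$. The substitution $w_i=e^{-\mu t_i}y_i$ turns the BDF2 stencil into the symbol
$$
\zeta(\xi)=\frac{(1-x)(3-x)}{2\Delta t},\qquad x=e^{-(\mu+\mathrm i\xi)\Delta t}.
$$
Put $P=\zeta\mathbf M+L$. For $1\le i\le n$ let $b^\mu_i=e^{-\mu t_i}b_i$ and $F^\mu(w)_i=e^{-\mu t_i}F(t_i,e^{\mu t_i}w_i)$. Both are set to zero for $n<i\le N$.

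**Frequency bands.** Let $\nu_j=2^j\mu$ for $0\le j\le J$, where $J$ is maximal with $\nu_J\le n$. Fix a smooth even function $\vartheta$ with values in $[0,\pi/2]$, equal to $0$ on $[-1,1]$ and to $\pi/2$ outside $(-2,2)$. For $|\xi|\le\pi n$ define
$$
\chi_j(\xi)=\sin\vartheta(\xi/\nu_{j-1})\,\cos\vartheta(\xi/\nu_j),
$$
omitting the first factor if $j=0$ and the second if $j=J$. These functions extend smoothly and periodically, and $\sum_j\chi_j^2=1$.

With $\chi_{-1}=\chi_{J+1}=0$, the function $\psi_j=\chi_{j-1}^2+\chi_j^2+\chi_{j+1}^2$ equals $1$ on the support of $\chi_j$. Define
$$
\zeta_j=\psi_j\zeta+(1-\psi_j)\nu_j,\qquad P_j=\zeta_j\mathbf M+L .
$$

**Time windows.** Let $\rho_j=\nu_j^{1/(1+\theta)}$. Choose a power of two $q_j$ such that $\tau_j=q_j\Delta t$ lies in $(\frac1{2\rho_j},\frac1{\rho_j}]$. For $l$ modulo $N/q_j$, put
$$
\varphi_l(t)=\cos\frac{\pi(t-l\tau_j)}{2\tau_j}\quad\text{if }|t-l\tau_j|\le\tau_j,\qquad\varphi_l(t)=0\quad\text{otherwise}.
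$$
Let $\mathcal F$ fold a grid function onto the cyclic grid of $2q_j$ points by summing over residue classes. Define $\Phi_jw=(\mathcal F(\varphi_lw))_l$. Since $\sum_l\varphi_l^2=1$ and each $\varphi_l$ is nonzero at only $2q_j-1$ consecutive points, $\Phi_j$ is an isometry. For $\Gamma\ge0$ set
$$
\widetilde P_j^\Gamma=\bigoplus_l\big((\zeta_j+\Gamma)M(l\tau_j)+L\big),\qquad R_j^\Gamma=\Phi_j^*(\widetilde P_j^\Gamma)^{-1}\Phi_j .
\tag{2.4}
$$
Each block of $\widetilde P_j^\Gamma$ has constant coefficients. It is inverted as in (1.1), with $V$ the unitary Fourier matrix.

**Iteration.** We approximate $P_j^{-1}$ by a linear map $Q_j$ in one of two ways.

* *Variant A.* $Q_jr$ is the result of $s$ steps, starting from $x=0$, of
$$
z=x+R_j^{\Gamma_j}(r-P_jx),\qquad x\leftarrow x+\Gamma_j^{-1}\mathbf M^{-1}(r-P_jz).
\tag{2.5}
$$
The parameters $\Gamma_j$ and $s$ are fixed in Lemma 3.3.
* *Variant B,* for $\beta>1/(1+\theta)$. Here $Q_j=R_j^0$.

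With $Q=\sum_j\chi_jQ_j\chi_j$, the algorithm is
$$
w^0=0,\qquad w^{k+1}=w^k+Q\big(b^\mu-Pw^k-F^\mu(w^k)\big),\qquad\hat y_i=e^{\mu t_i}w_i^k\quad(1\le i\le n).
\tag{2.6}
$$
All bands and windows are processed simultaneously. Every symbol satisfies $a(-\xi)=\overline{a(\xi)}$, so the iterates are real.

### 2.2. Second-order problems

Equation (1.2) has the form (2.1) with
$$
y=\begin{pmatrix}K\Omega u\\u'\end{pmatrix},\qquad M=\begin{pmatrix}K^{-1}&0\\0&I\end{pmatrix},\qquad L=\begin{pmatrix}0&-\Omega\\\Omega&D\end{pmatrix},\qquad F=\begin{pmatrix}0\\f\end{pmatrix}.
\tag{2.7}
$$

**Lemma 2.1.** *Under (1.4), system (2.7) satisfies (A1)–(A3) with $\beta=\min\{2\alpha,1\}$ and a larger constant $C_0$. If $\alpha>1/2$, then $\omega$ is replaced by $\omega^2$ in (A2).*

The replacement is harmless, since $\kappa=0$ in that case.

*Proof.* Only (A3) needs an argument. Write $z=(\sigma,v)$, $\nu=|\lambda|$ and $\delta^2=\langle Dv,v\rangle=\operatorname{Re}\langle Lz,z\rangle$. The components of $r=(\lambda M+L)z$ are
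$$
r_1=\lambda K^{-1}\sigma-\Omega v,\qquad r_2=\lambda v+\Omega\sigma+Dv .
\tag{2.8}
$$
Therefore
$$
\langle\sigma,r_1\rangle+\langle r_2,v\rangle=\bar\lambda\langle K^{-1}\sigma,\sigma\rangle+\lambda|v|^2+\delta^2 .
$$
This gives $\nu\langle K^{-1}\sigma,\sigma\rangle\le\nu|v|^2+\delta^2+|r||z|$. By Young's inequality,
$$
|z|^2\le C\big(|v|^2+\nu^{-1}\delta^2+\nu^{-2}|r|^2\big).
\tag{2.9}
$$

For $0<\eta\le1$, let $\Pi$ be the spectral projection of $\Omega^{2\alpha}$ onto $[0,(\eta\nu)^\beta]$. On its range, $\Omega\le\eta\nu$ and $\Omega^{2\alpha}\le\nu$. Test the second equation of (2.8) with $\Pi v$, and use the Cauchy–Schwarz inequality for $D$. This yields
$$
\nu|\Pi v|\le|r|+\eta\nu|\sigma|+(C_0\nu)^{1/2}\delta .
$$
The lower bound on $D$ gives $|(I-\Pi)v|^2\le C_0(\eta\nu)^{-\beta}\delta^2$. Insert both estimates into (2.9). For a small fixed $\eta$ the term $C\eta^2|\sigma|^2$ is absorbed, and (A3) follows because $\nu^{-1}\le\nu^{-\beta}$. ∎

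### 2.3. Third-order problems

For (1.3) let $p=(\Omega u,\Omega u',u'')$ and $Z=K^{-1}K_1$. Define $y$ by $p=My$, and put
$$
M=\begin{pmatrix}I&-Z^\top&0\\-Z&K^{-1}+ZZ^\top&0\\0&0&I\end{pmatrix},\qquad L=\begin{pmatrix}0&0&0\\0&0&-\Omega\\0&\Omega&D\end{pmatrix},\qquad F=\begin{pmatrix}-p_2\\0\\f\end{pmatrix}.
\tag{2.10}
$$

**Lemma 2.2.** *Equation (1.3) is equivalent to (2.1) with (2.10), and the conclusion of Lemma 2.1 holds for this system.*

*Proof.* The relation $p=Mz$ means
$$
z_1=p_1+Z^\top z_2,\qquad z_2=K_1p_1+Kp_2,\qquad z_3=p_3 .
$$
In particular $\Omega y_2=A_1u+Au'$, which proves the equivalence. Next,
$$
\langle Mz,z\rangle=|z_1-Z^\top z_2|^2+\langle K^{-1}z_2,z_2\rangle+|z_3|^2 .
$$
Together with (1.4), this gives (A1). Condition (A2) is immediate.

If $(\lambda M+L)z=r$, then $p_1=r_1/\lambda$, and $(z_2,z_3)$ solves (2.8) with right-hand side $(r_2+Zr_1,r_3)$. Lemma 2.1 bounds $(z_2,z_3)$, and $z_1=r_1/\lambda+Z^\top z_2$. This proves (A3). ∎

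## 3. Convergence of the algorithm

We assume (A1)–(A3). The constants below do not depend on $\mu$, $j$, $n$ or $N$. Within one band we drop the index $j$ from $\nu_j,\rho_j,\tau_j,\Gamma_j$ and $\Phi_j$.

**Lemma 3.1.** *We have $\operatorname{Re}\zeta_j\ge0$, $|\zeta_j|\asymp\nu$, and*
$$
\|[\chi_j,\mathbf M]\|\le C\nu^{-\theta},\qquad\operatorname{Re}\langle\zeta_j\mathbf Mz,z\rangle\ge-C\nu^{1-\theta}\|z\|^2 .
\tag{3.1}
$$
*Moreover, there is a constant $C_1$ such that, for $0\le\Gamma\le\nu$,*
$$
\|\widetilde P_j^\Gamma\Phi-\Phi(P_j+\Gamma\mathbf M)\|\le C_1\rho,\qquad\|(\widetilde P_j^\Gamma)^*\Phi-\Phi(P_j+\Gamma\mathbf M)^*\|\le C_1\rho .
\tag{3.2}
$$

*Proof.* **Step 1: symbols.** The A-stability of BDF2 gives $\operatorname{Re}\zeta\ge0$. From the formula for $\zeta$ we have $|\zeta|\asymp\mu+|\xi|$ on $[-\pi n,\pi n]$, and $|\zeta^{(r)}|\le C\Delta t^{r-1}$ for $r=1,2,3$. Hence $|\zeta|\asymp\nu$ on the support of $\psi_j$. Since
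$$
|\zeta_j|^2\ge\psi_j^2|\zeta|^2+(1-\psi_j)^2\nu^2,
$$
we obtain $|\zeta_j|\asymp\nu$ everywhere.

Let $a$ be $\chi_j$ or $\zeta_j/\nu-1$. Within one period, $a$ is supported in $|\xi|\le C\nu$, and $|a^{(r)}|\le C\nu^{-r}$ for $r\le3$. Integration by parts gives $|a_p|\le C\nu\Delta t\,(1+\nu|p|\Delta t)^{-3}$. As $\nu\Delta t\le1$,
$$
\sum_p|a_p|\,|p\Delta t|^\sigma\le C\nu^{-\sigma}\qquad(\sigma=\theta,1).
\tag{3.3}
$$

**Step 2: commutators.** Both $M$ and $M^{1/2}$ are $\theta$-Hölder, so their commutators with $S^p$ have norm at most $C|p\Delta t|^\theta$. By (3.3), the first bound in (3.1) holds, and $\|[\zeta_j,\mathbf M^{1/2}]\|\le C\nu^{1-\theta}$. The second bound follows from
$$
\zeta_j\mathbf M=\mathbf M^{1/2}\zeta_j\mathbf M^{1/2}+[\zeta_j,\mathbf M^{1/2}]\mathbf M^{1/2}.
$$

**Step 3: windows.** Folding commutes with shifts. The $l$th component of $(S^p\Phi-\Phi S^p)w$ is therefore $\mathcal F\big((S^p\varphi_l-\varphi_l)S^pw\big)$. The folded function is supported in two windows, and $\mathcal F$ has norm at most $\sqrt2$ on such functions. At each grid point, at most four of the differences $S^p\varphi_l-\varphi_l$ are nonzero, and each is $O(|p|\Delta t/\tau)$. Thus
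$$
\|S^p\Phi-\Phi S^p\|\le C|p|\Delta t/\tau .
$$
By (3.3), $\|\zeta_j\Phi-\Phi\zeta_j\|\le C/\tau$, and the same holds for $\bar\zeta_j$.

With $\widetilde{\mathbf M}=\bigoplus_lM(l\tau)$ we also have $\|\widetilde{\mathbf M}\Phi-\Phi\mathbf M\|\le C_0\tau^\theta$. The matrices $L$ and $L^*$ commute with $\Phi$. Both norms in (3.2) are therefore at most $C(\tau^{-1}+\nu\tau^\theta)\le C_1\rho$. ∎

The operator $P_j$ need not be coercive, because the damping may act on only one component. The next inequality replaces coercivity.

**Lemma 3.2.** *There are constants $C_2$ and $\mu_0$ with the following property. Let $g_j=\nu_j^\beta$ if $\nu_j\le C_2\omega$, and $g_j=\nu_j$ otherwise. For $\mu\ge\mu_0$,*
$$
c\,g_j\|z\|^2\le\operatorname{Re}\langle P_jz,z\rangle+\nu_j^{-1}\|P_jz\|^2,\qquad\|P_j^{-1}\|\le C/g_j .
\tag{3.4}
$$

*Proof.* Apply (A3) to each Fourier mode of each component of $\Phi z$, with $\lambda=\zeta_j(\xi)$. Summation gives
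$$
\|z\|^2\le C\big(\nu^{-\beta}\operatorname{Re}\langle Lz,z\rangle+\nu^{-2}\|\widetilde P_j^0\Phi z\|^2\big).
$$
By (3.2), $\|\widetilde P_j^0\Phi z\|\le\|P_jz\|+C_1\rho\|z\|$. The last term can be absorbed, because $\rho/\nu\le\mu^{-\theta/(1+\theta)}$ is small. Since $\beta\le1$, we obtain for $\nu\le C_2\omega$
$$
c\,g_j\|z\|^2\le\operatorname{Re}\langle Lz,z\rangle+\nu^{-1}\|P_jz\|^2 .
$$
If $C_2$ is large and $\nu>C_2\omega$, then (A2) gives $\|P_jz\|\ge c\nu\|z\|$. The same inequality then holds with $g_j=\nu$.

By (3.1), $\operatorname{Re}\langle Lz,z\rangle\le\operatorname{Re}\langle P_jz,z\rangle+C\nu^{1-\theta}\|z\|^2$. The last term is absorbed because $\nu^{1-\theta}/g_j\le\mu^{1-\theta-\beta}$ is small. This proves the first claim.

For $\|z\|=1$ and $x=\|P_jz\|$, the first claim and $g_j\le\nu$ give $cg_j\le x+x^2/g_j$. Hence $x\ge c'g_j$. ∎

**Lemma 3.3.** *Let $\mu\ge\mu_0$, with $\mu_0$ sufficiently large.*

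*(i) In Variant A, take $\Gamma_j=4C_0C_1\rho_j$ and $s=\lceil C\omega^\kappa\rceil$ with $C$ sufficiently large. Then $\|Q_jP_j-I\|\le1/4$.*

*(ii) In Variant B, $\|Q_jP_j-I\|\le C\mu^{\frac1{1+\theta}-\beta}$.*

*In both cases $\|Q_j\|\le C\nu_j^{-\beta}$.*

*Proof.* **Step 1: the preconditioner.** For large $\mu_0$ the ratio $\Gamma/\nu$ is as small as we wish. The operator $X=\widetilde P_j^\Gamma$ satisfies $\operatorname{Re}\langle Xz,z\rangle\ge\Gamma\|z\|^2/C_0$. Write $X$ in block form with respect to the range of $\Phi$ and its orthogonal complement. By (3.2),
$$
\|X_{11}-P_j-\Gamma\mathbf M\|,\ \|X_{12}\|,\ \|X_{21}\|\le C_1\rho,\qquad\text{and}\qquad\|X_{22}^{-1}\|\le C_0/\Gamma .
$$
The inverse of $R_j^\Gamma$ is the Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}$. Consequently
$$
(R_j^\Gamma)^{-1}=P_j+\Gamma\mathbf M-E,\qquad\|E\|\le C_1\rho+\frac{C_0C_1^2\rho^2}{\Gamma}\le\frac{\Gamma}{2C_0}.
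\tag{3.5}
$$

**Step 2: one step of (2.5).** Let $e$, $\hat z$ and $e^+$ be the errors of $x$, $z$ and the updated $x$, measured from $P_j^{-1}r$. Put $d=e-\hat z=R_j^\Gamma P_je$. By (3.5),
$$
P_j\hat z=(\Gamma\mathbf M-E)d .
$$
With $a=\Gamma^{-1}\mathbf M^{-1}Ed$ we therefore have
$$
e=\hat z+d,\qquad e^+=\hat z+a,\qquad\mathbf M(d-a)=\Gamma^{-1}P_j\hat z .
$$
In the norm $\|v\|_{\mathbf M}^2=\langle\mathbf Mv,v\rangle$, (3.5) gives $\|a\|_{\mathbf M}\le\frac12\|d\|_{\mathbf M}$ and $\|P_j\hat z\|\le C\Gamma\|d\|_{\mathbf M}$. Using (3.4),
$$
\begin{aligned}
\|e\|_{\mathbf M}^2-\|e^+\|_{\mathbf M}^2
&=\frac2\Gamma\operatorname{Re}\langle P_j\hat z,\hat z\rangle+\|d\|_{\mathbf M}^2-\|a\|_{\mathbf M}^2\\
&\ge\frac{c\,g_j}{\Gamma}\|\hat z\|_{\mathbf M}^2+\Big(\frac34-\frac{C\Gamma}{\nu}\Big)\|d\|_{\mathbf M}^2\\
&\ge c'\min\{1,g_j/\rho\}\,\|e\|_{\mathbf M}^2 .
\end{aligned}
$$
The definition of $g_j$ gives $\rho_j/g_j\le C\omega^\kappa$ in every band. This proves (i).

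**Step 3: Variant B.** In (A3) we may bound $\operatorname{Re}\langle Lz,z\rangle$ by $|(\lambda M+L)z|\,|z|$. This gives $\|(\lambda M+L)^{-1}\|\le C|\lambda|^{-\beta}$, and so $\|(\widetilde P_j^0)^{-1}\|\le C\nu^{-\beta}$. Now (ii) follows from (3.2), from $\nu\ge\mu$, and from
$$
R_j^0P_j-I=\Phi^*(\widetilde P_j^0)^{-1}(\Phi P_j-\widetilde P_j^0\Phi).
$$
In both variants, $\|Q_j\|\le\|Q_jP_j\|\,\|P_j^{-1}\|\le C\nu^{-\beta}$. ∎

**Theorem 3.1.** *Assume (A1)–(A3), and let $0<\varepsilon\le1/16$. There is $N=O(n\log(n/\varepsilon))$ for which the following holds.*

*(i) With $\mu=\mu_0$ and $n\ge2\mu_0$, Variant A reaches relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps of (2.6). Each of them contains $O(\omega^\kappa)$ steps of (2.5).*

*(ii) If $\beta>1/(1+\theta)$ and $n\ge C\log(1/\varepsilon)$, then Variant B with $\mu=k$ reaches this accuracy in $k=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps.*

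*Proof.* **Step 1: contraction.** Since $\chi_j\zeta=\zeta_j\chi_j$, we have $\chi_jP=P_j\chi_j+\zeta_j[\chi_j,\mathbf M]$. Thus
$$
QP-I=\sum_j\chi_j(Q_jP_j-I)\chi_j+\sum_j\chi_jQ_j\zeta_j[\chi_j,\mathbf M].
$$
The map $w\mapsto(\chi_jw)_j$ is an isometry. Hence the first sum has norm at most $\max_j\|Q_jP_j-I\|$, and for the same reason $\|Q\|\le C\mu^{-\beta}$. The second sum has norm at most $C\sum_j\nu_j^{1-\theta-\beta}\le C\mu^{1-\theta-\beta}$. The iteration map in (2.6) therefore has Lipschitz constant
$$
\varrho\le\max_j\|Q_jP_j-I\|+C\mu^{1-\theta-\beta}.
$$
After enlarging $\mu_0$, we have $\varrho\le1/2$ in both variants. In Variant B we also have $\varrho\le C\mu^{\frac1{1+\theta}-\beta}$, because $1-\theta\le1/(1+\theta)$.

**Step 2: the embedding error.** Continue the solution of (2.2) beyond $i=n$ by BDF2, with $M=M(1)$, $F=0$ and $b_i=0$. The G-stability of BDF2 [20, Section V.6], in the inner product of $M(1)$, gives $|y_i|\le C(|y_{n-1}|+|y_n|)$ for $i>n$.

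Set $w_i=e^{-\mu t_i}y_i$ for $1\le i\le N-2n$, and $w_i=0$ for the remaining indices. Then
$$
Pw+F^\mu(w)=b^\mu+d,
$$
where $d$ is supported at the two indices following $N-2n$. Moreover,
$$
\|w\|\le C\|\boldsymbol y\|_*,\qquad\|d\|\le C\sqrt n\,e^{-\mu(T_*-3)}\|\boldsymbol y\|_* .
$$
Step 1 gives $\|w^{k+1}-w\|\le\varrho\|w^k-w\|+\|Q\|\|d\|$. Undoing the scaling on $[0,1]$, we obtain
$$
\|\hat{\boldsymbol y}-\boldsymbol y\|\le C\big(e^\mu\varrho^k+\sqrt n\,e^{-\mu(T_*-4)}\big)\|\boldsymbol y\|_* .
$$
A period $T_*=O(\log(n/\varepsilon))$ makes the second contribution at most $\frac\varepsilon2\|\boldsymbol y\|_*$. The factor $e^\mu\varrho^k$ is at most $C2^{-k}$ in case (i), and at most $(Ck^{\frac1{1+\theta}-\beta})^k$ in case (ii). Both claims follow. ∎

## 4. Fast implementation

We now define the cost model for (1.2) and (1.3). A *query* evaluates $f$ at one point, or returns $\phi(Z)v$. Here $v$ is a chosen vector, $Z$ is a chosen complex linear combination of $I$, $D$ and finitely many values of $A(t)$ and $A_1(t)$, and $\phi$ is any primary matrix function defined at $Z$. This includes products, exponentials and shifted solves with frozen or averaged matrices.

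A *round of width $W$* consists of at most $W$ queries, all chosen before any of them is answered. The width may depend on every parameter except the dimension $m$. An algorithm is given the initial data and the parameters in (1.4), and it learns about the equation only through queries. All other computation is free, and arithmetic is exact. In particular, (1.1) is one round of width $n$.

**Theorem 4.1.** *Assume (1.4) and the Lipschitz condition on $f$. Let $0<\varepsilon\le1/16$ and $n\ge C$. The BDF2 systems of (1.2) and (1.3) can be solved to relative accuracy $\varepsilon$ in*
$$
O\big(\omega^\kappa\log(1/\varepsilon)\big)
$$
*rounds of width $O(n\log n\log(n/\varepsilon))$. If $2\alpha>1/(1+\theta)$ and $n\ge C\log(1/\varepsilon)$, then $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds suffice. The only linear systems solved have the matrices $A(t)$ and $\lambda^2I+\lambda D+A(t)$, with $\operatorname{Re}\lambda\ge0$.*

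*Proof.* By Lemmas 2.1 and 2.2, Theorem 3.1 applies. To avoid forming $\Omega$, we store every block component $x$ of a state vector, except the last one, as $\hat x=\Omega^{-1}x$.

On stored vectors, $K$, $K^{-1}$ and $K_1$ act as $A(0)^{-1}A(t)$, $A(t)^{-1}A(0)$ and $A(0)^{-1}A_1(t)$. The matrix $L$ of (2.7) acts as $(\hat\sigma,v)\mapsto(-v,A(0)\hat\sigma+Dv)$. System (2.8) is solved by
$$
(\lambda^2I+\lambda D+A(t))v=\lambda r_2-A(t)\hat r_1,\qquad\hat\sigma=\lambda^{-1}A(0)^{-1}A(t)(\hat r_1+v).
$$
The proof of Lemma 2.2 reduces the third-order operations to these.

Thus $M$, $M^{-1}$, $L$, $F$ and $(\lambda M+L)^{-1}$ each cost a bounded number of rounds. The operator (2.4) requires $2N$ independent shifted solves, and there are $O(\log n)$ bands. ∎

The remaining work consists of FFTs and scalar multiplications, at a cost of $O(mN\log^2N)$ operations per round. The Fourier transforms, the band splitting and the maps $\Phi_j$ are isometries. The scaling by $e^{-\mu t_i}$ on $[0,1]$ has condition number at most $e^\mu$, which is a constant in Variant A.

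## 5. Lower bounds

In this section $f=0$, and the starting procedure is the one stated after (2.2). The following lemma is the standard resisting oracle argument.

**Lemma 5.1.** *Consider a problem on a Euclidean space $X$ with $D=\gamma I$ and $A_1=0$. Let $X_0\subset\dots\subset X_k$ be subspaces, with the initial data in $X_0$. Suppose that every allowed query maps the complexification of $X_r$ into that of $X_{r+1}$.*

*Extend the problem to $X\oplus Y$, where $\dim Y=2kW+6n$, with $D=\gamma I$ and with $A(t)$ a constant multiple of $I$ on $Y$. For every deterministic algorithm with $k$ rounds of width $W$, there is an orthogonal copy of the extended problem on which all output vectors lie in the copy of $X_k\oplus Y$.*

*Proof.* We build the orthogonal map $U:X\oplus Y\to\mathbb R^m$ while the algorithm runs. At the start, $U$ is defined on $X_0$. Suppose that after $r$ rounds it is defined on $X_r$ and on a subspace of $Y$.

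Consider in turn the real and imaginary parts of the next query vectors. If one has a component orthogonal to the current range of $U$, declare that direction to be the image of a new direction in $Y$. Then extend $U$ isometrically to $X_{r+1}$. By hypothesis, the answers are now determined, and they do not depend on later extensions.

Treat the at most $3n$ output vectors in the same way as query vectors, and complete $U$ arbitrarily. ∎

### 5.1. Arbitrary frozen and averaged matrices

**Theorem 5.1.** *Let $0<\theta\le1$ and $1-\theta<2\alpha\le1/(1+\theta)$. Let $\omega\ge C$, $k\le c\,\omega^{\theta/(1+\theta)}$ and $n\ge n_0(\omega)$, and let $W$ be arbitrary. For every deterministic algorithm with $k$ rounds of width $W$, there is a problem (1.2), satisfying (1.4) with $C_0=4$, on which*
$$
\|\hat{\boldsymbol y}-\boldsymbol y\|\ge c\exp(-Ck\omega^{-\kappa})\,\|\boldsymbol y\|_* .
\tag{5.1}
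$$
*The same holds for (1.3) with $A_1=0$. If $\theta=1$, then $A(t)$ can be chosen to be a trigonometric polynomial of degree one in $\delta t$, for some $0<\delta\le1$.*

*In particular, for $\varepsilon\le c$, $\omega\ge\omega_0(\varepsilon)$ and $n\ge n_0(\omega)$, relative accuracy $\varepsilon$ requires at least $c\,\omega^\kappa\log(1/\varepsilon)$ rounds.*

*Proof.* We construct a lattice with $\bar k+1$ layers, where $\bar k=k+2$. The solution climbs through all the layers, whereas a round of queries advances by only one.

**Step 1: the example.** Put
$$
h=4/\omega,\qquad\gamma=h^{-2\alpha},\qquad\tau=h\lceil C_3h^{-\theta/(1+\theta)}\rceil,
$$
where $C_3$ is chosen below. Since $2\alpha>1-\theta\ge(1-\theta)/(1+\theta)$, we have, as $\omega\to\infty$,
$$
\tau\asymp\omega^{-1/(1+\theta)},\qquad\gamma\tau\asymp\omega^{-\kappa},\qquad h/\tau^2=o(\gamma).
\tag{5.2}
$$

Take a periodic grid of points $x\in h\mathbb Z$ that covers $[-2,2]$ and has an even number of sites. Let $X$ be the space of grid functions with values in $\mathbb C^{\bar k+1}$, with $|u|^2=h\sum_x|u(x)|^2$. We regard $X$ as a real Euclidean space, so Hermitian operators on it are real symmetric.

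Let $e_0,\dots,e_{\bar k}$ be the standard basis of $\mathbb C^{\bar k+1}$. Put $J_0=\mathrm iI$. For $1\le j\le\bar k$, let $J_j$ be $\mathrm i$ times the permutation matrix that exchanges $e_{j-1}$ and $e_j$. Then $J_j^*=-J_j$ and $J_j^2=-I$.

The $j$th *cell* is $I_j=[8(j-1)\tau,(8j-6)\tau]$. The bound on $k$ ensures $8\bar k\tau\le1/2$, and the endpoints of the cells are even sites. On the real line define
$$
H_0(x)=\operatorname{dist}(x,\partial I_j)\,J_j\quad(x\in I_j),\qquad H_0(x)=0\quad\text{outside the cells}.
$$
On the grid let $H=H_0$, except that $H=hJ_0$ at odd sites outside the cells.

Let $G_a$ be multiplication by the unitary matrix $\exp(aH(x)/h)$. Let $(Tu)(x)=u(x+h)$ and $T_a=G_a^{-1}TG_a$. At two adjacent sites, the values of $H$ are multiples of the same $J_j$ and differ by $\pm hJ_j$. Hence
$$
T_a=\cos a\;T_0+\sin a\;T_{\pi/2}.
\tag{5.3}
$$

Fix a smooth $8$-periodic function $\sigma$ with $\sigma(t)=t$ on $[0,4]$. If $\theta=1$, take $\sigma(t)=t$ for all $t$ instead. Define
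$$
a(t)=\frac{\pi h}{2\tau}\,\sigma(t/\tau),\qquad A_\flat(t)=h^{-2}\big(9I-3T_{a(t)}-3T_{a(t)}^*\big),\qquad A(t)=A_\flat(t)+\frac{\gamma^2}4I,\qquad D=\gamma I .
$$
Then $3h^{-2}\le A_\flat\le A\le16h^{-2}$. It follows that $I\le\Omega\le\omega I$ and $\frac14\Omega^{2\alpha}\le D\le\Omega^{2\alpha}$. Furthermore,
$$
\|K(t)-K(s)\|\le2|a(t)-a(s)|\le Ch\tau^{-1-\theta}|t-s|^\theta\le\tfrac12|t-s|^\theta
$$
when $C_3$ is large. Since $K(0)=I$, this proves (1.4). For $\theta=1$ we have $a(t)=\delta t$ with $\delta\le1$, and (5.3) gives the stated form of $A(t)$.

**Step 2: what a round can reach.** Let $Y_r=\operatorname{span}(e_0,\dots,e_r)$. For $0\le r\le k$, let $X_r$ consist of the functions with values in $Y_{r+1}$ on the cell $I_{r+1}$ and in $Y_r$ elsewhere. The space $Y_r$ is invariant under $J_j$ unless $j=r+1$, so every $G_a$ preserves $X_r$. Also, $T$ and $T^*$ preserve the space of all $Y_{r+1}$-valued functions, which lies between $X_r$ and $X_{r+1}$.

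By (5.3), a real linear combination of the operators $T_a$ is a real multiple of a single one. Every real linear combination of $I$ and values of $A(t)$ thus has the form
$$
Z=G_a^{-1}\big(c_1I+c_2(T+T^*)\big)G_a .
$$
Consequently $Z^pX_r\subset X_{r+1}$ for every $p\ge0$. For fixed $p$, this inclusion is a system of polynomial identities in the coefficients of the combination. It therefore persists for complex coefficients. Since $\phi(Z)$ is a polynomial in $Z$, Lemma 5.1 applies. We take $A=(9h^{-2}+\gamma^2/4)I$ on $Y$. The output then has no component in the top layer $e_{\bar k}$.

**Step 3: what the solution reaches.** The function $\tilde u=e^{\gamma t/2}u$ solves $\tilde u''+A_\flat\tilde u=0$. Put $\Lambda=\pi/(2\tau^2)$, and let the unitary matrix $\Psi(x)$ solve
$$
\Psi'=\Lambda H_0\Psi,\qquad\Psi(0)=I .
$$
The integral of $\Lambda H_0$ over $I_j$ is $\frac\pi2J_j$. To the right of all cells we therefore have $\Psi=J_{\bar k}\cdots J_1$ and $\Psi e_0=\mathrm i^{\bar k}e_{\bar k}$.

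Fix a real $g\in C_c^\infty(-2,-1)$ with $\int g^2=1$, and put
$$
w(t,x)=\tau^{-1/2}g\Big(\frac{x-t}\tau\Big)\Psi(x)e_0,\qquad u_{\rm app}=h\,G_{a(t)}^{-1}\,e^{\mathrm i(\pi x/2-3t)/h}\,w .
$$
For large $\omega$ we have $\frac12\le|w(t)|\le2$. Write $\nabla_t=\partial_t-a'(t)H/h$ and $\partial_h=(T-T^*)/(2h)$. Direct substitution gives
$$
u_{\rm app}''+A_\flat u_{\rm app}=h\,G_{a(t)}^{-1}\,e^{\mathrm i(\pi x/2-3t)/h}\Big[\nabla_t^2w-\frac{6\mathrm i}h(\nabla_tw+\partial_hw)\Big].
\tag{5.4}
$$

If $x\in I_j$ and $w(t,x)\ne0$, then $t-8(j-1)\tau\in(\tau,4\tau)$, and so $a'(t)/h=\Lambda$. Since $w_t+w_x=\Lambda H_0w$, it follows that
$$
\nabla_tw+\partial_hw=(\partial_h-\partial_x)w-\frac{a'}h(H-H_0)w .
$$
The function $w(t,\cdot)$ is supported in an interval of length $\tau$, and its derivative has Lipschitz constant $O(\tau^{-5/2})$. We also have $\|H-H_0\|\le h$ and $|a'|\le Ch/\tau^2$. Hence $|\nabla_tw+\partial_hw|\le Ch/\tau^2$. Similarly, $\|H\|\le\tau$ and $|a''|\le Ch/\tau^3$ give $|\nabla_t^2w|\le C/\tau^2$. The residual (5.4) thus has norm at most $Ch/\tau^2$.

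Give $\tilde u$ the same initial data as $u_{\rm app}$. These data lie in $X_0$, and their energy norm $(\langle A_\flat\tilde u,\tilde u\rangle+|\tilde u'|^2)^{1/2}$ is $O(1)$. Since $\pm A_\flat'\le2|a'|A_\flat$, this norm grows at a rate of at most $Ch/\tau^2$. The energy estimate for the difference gives
$$
h^{-1}|\tilde u(t)-u_{\rm app}(t)|\le Cth/\tau^2\qquad\text{whenever }th/\tau^2\le1 .
$$
By (5.2) and the bound on $k$, the right-hand side is at most $1/4$ for $t\le8\bar k\tau+1/\gamma$. This time is at most $1$. For $t\ge8\bar k\tau$, the function $u_{\rm app}(t)$ lies entirely in the top layer. The top-layer component of $u$ therefore satisfies
$$
h^{-1}|u_{\rm top}(t)|\ge\tfrac14e^{-\gamma t/2},\qquad8\bar k\tau\le t\le8\bar k\tau+1/\gamma .
\tag{5.5}
$$
The growth bound and (5.2) also give
$$
|\Omega u(t)|+|u'(t)|\le Ce^{-\gamma t/4},\qquad0\le t\le1 .
\tag{5.6}
$$

**Step 4: conclusion.** The solution stays in $X$, which does not depend on $n$ or $W$. Its BDF2 approximation converges uniformly as $n\to\infty$. For $n\ge n_0(\omega)$, Step 2 together with (5.5) and (5.6) gives
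$$
\|\hat{\boldsymbol y}-\boldsymbol y\|\ge c\,\gamma^{-1/2}e^{-4\bar k\gamma\tau},\qquad\|\boldsymbol y\|_*\le C\gamma^{-1/2}.
$$
Now (5.1) follows from (5.2).

For (1.3), use the primitive $\int_0^tu(s)\,ds$ as the unknown. By (5.6), the additional energy component is $O(1/\gamma)$, so both estimates remain valid.

Finally, $\kappa<\theta/(1+\theta)$. For fixed $\varepsilon$ and large $\omega$, the admissible range of $k$ therefore contains all $k\le\omega^\kappa\log(1/\varepsilon)$. The last assertion follows from (5.1). ∎

### 5.2. The globally averaged matrix

Call an algorithm *globally averaged* if, apart from matrix–vector products, its queries involve only linear combinations of $I$, $D$ and $\bar A=\frac1n\sum_{i=1}^nA(t_i)$. This describes the use of the averaged Jacobian in [2–4], with or without Krylov acceleration.

**Theorem 5.2.** *Let $0<\alpha<1/2$ and $\theta=1$, and let $C_0$ be a sufficiently large absolute constant. Let $\varepsilon\le c$ and $\omega\ge\omega_0(\varepsilon)$, and let $n\ge n_0(\omega)$ be even. Every deterministic globally averaged algorithm for (1.2) needs at least $c\,\omega^{1-2\alpha}\log(1/\varepsilon)$ rounds in the worst case to reach relative accuracy $\varepsilon$.*

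*Proof.* Use the lattice above with a single layer, the same $h$ and $\gamma$, and now $\tau=1/\gamma$. Fix a smooth function $\sigma$ with $|\sigma|\le1$, $\sigma=1$ on $[0,\frac14]$ and $\sigma(t+\frac12)=-\sigma(t)$. Put
$$
A(t)=h^{-2}\big(9I-3\sigma(t)(T+T^*)\big)+\frac{\gamma^2}4I,\qquad D=\gamma I .
$$
Then (1.4) holds, and $\bar A$ is a multiple of $I$. Each query therefore enlarges supports by at most one site. Lemma 5.1 applies with $X_r$ the space of functions supported within distance $rh$ of $[-2\tau,-\tau]$.

Since $(h\gamma)^{-1}\asymp\omega^{1-2\alpha}$, we may assume $k\le(h\gamma)^{-1}\log(1/\varepsilon)$. Then $t_*=kh+2\tau$ satisfies $t_*\to0$ and $t_*h/\tau^2\to0$ as $\omega\to\infty$. Step 3 of the previous proof applies on $[0,t_*]$, with $H=H_0=0$ and $\Psi=I$.

For $kh+\tau\le t\le t_*$, the function $u_{\rm app}(t)$ is orthogonal to $X_k$. The energy of $\tilde u$ grows at a bounded rate, so (5.6) holds again. As in Step 4, the relative error is at least $c\,e^{-\gamma hk/2}$. This proves the theorem. ∎

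## 6. Conclusions

For the class (1.4), and in the deterministic round model of Section 4, a mesh-independent number of rounds is possible exactly when $2\alpha\ge1/(1+\theta)$. For small $\varepsilon$ and sufficiently large $\omega$ and $n$, the bounds are as follows.

| Damping | Worst-case number of rounds |
|---|---|
| $1-\theta<2\alpha<\frac1{1+\theta}$ | $\Theta\big(\omega^{\frac1{1+\theta}-2\alpha}\log(1/\varepsilon)\big)$ |
| $2\alpha=\frac1{1+\theta}$ | $\Theta\big(\log(1/\varepsilon)\big)$ |
| $\frac1{1+\theta}<2\alpha\le2$ | $O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ |

For Lipschitz coefficients, freezing on frequency-dependent windows succeeds from $\alpha=1/4$ onward, whereas global averaging fails for every $\alpha<1/2$.

These results count rounds of spatial solves. They do not estimate the cost of an individual solve or the effect of rounding, and no numerical experiments are reported. The lower bounds are worst-case statements, and they do not apply to methods that inspect matrix entries, such as spatial domain decomposition. For a quasilinear equation, Theorem 4.1 applies to each linearized problem that satisfies (1.4), but convergence of the outer Newton iteration is not proved here.
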